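\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ed}{D_{\mathrm{edit}}}
\newcommand{\Erase}{\mathsf{Erase}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\Noise}{\mathsf{Noise}}
\newcommand{\Spread}{\mathsf{Spread}}
\newcommand{\Resample}{\mathsf{Resample}}
\newcommand{\Refresh}{\mathsf{Refresh}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\protocol}[3]{\begin{figure}[ht]\centering
\fbox{\begin{minipage}{0.92\textwidth}#3\end{minipage}}
\caption{#1}\label{#2}\end{figure}}

\title{Can Low-Entropy Watermarks Survive Edits and Noise Together?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
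\maketitle

\begin{abstract}
Undetectable watermarks for LLM outputs with constant entropy per token offer two kinds of robustness. Some survive heavy \emph{random} noise, such as deletions at any constant rate below $1$. Others survive a small constant fraction of \emph{adversarial} edits. Mazor, Morgan and Pass [2026] obtain guarantees of both kinds, from different pseudorandom codes.

We ask whether a watermark can survive the two attacks in succession, and show that it cannot. For every constant $\epsilon>0$, we give a polynomial-time attack that edits an $\epsilon$ fraction of a pseudorandom text, after which random noise of a suitable constant rate leaves a string that is asymptotically \emph{independent of the original}. Unconditionally:
\begin{itemize}
\item No undetectable watermark at constant entropy per token, and no pseudorandom code over a constant alphabet, survives an $\epsilon$ fraction of edits followed by random deletions at rate $1-\tilde\Theta(\epsilon)$.
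\item For binary text with random substitutions at rate $1/2-\delta$, an edit rate of $\tilde O(\delta^2)$ removes every such watermark. This is optimal up to logarithmic factors against a detector that holds the original text.
\item When a $\delta$ fraction of the tokens carry one bit of entropy, no choice of pseudorandom code lets the scheme of Mazor et al.\ tolerate more than an $\tilde O(\delta^2)$ fraction of edits.
\end{itemize}
\end{abstract}

\section{Introduction}

A watermark lets the provider of a large language model (LLM) recognize text that the model wrote. It is \emph{undetectable} \cite{cgz24} if efficient observers without the key cannot tell watermarked outputs from ordinary ones. It is \emph{robust} if the key holder still finds it after the text has been modified. The main tool for achieving both is the \emph{pseudorandom code} (PRC) of Christ and Gunn \cite{cg24}, a keyed error-correcting code whose codewords look uniformly random.

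\paragraph{Two kinds of robustness.}
When the entropy of each token grows with the security parameter, a single scheme handles any constant fraction of edits below $1$, whether random or adversarial \cite{gm24}. Natural text has far less entropy, and at constant entropy per token the known guarantees fall into two groups. Under subexponential LPN, there are binary PRCs for random substitutions at any rate below $1/2$ and random deletions at any rate below $1$ \cite{cg24}. Under the permuted codes conjecture, there are binary PRCs for a small constant fraction of adversarial edits \cite{cggmw25}.

Mazor, Morgan and Pass \cite{mmp26} carry both groups over to large vocabularies. They need only that a $\delta$ fraction of the tokens have one bit of entropy, together with a heuristic assumption in the case of deletions. They point out that their edit-robust scheme does not subsume their deletion-robust one, and that a better PRC would improve its edit rate, which is roughly $\delta^4$.

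The two schemes use the same embedding and differ only in the PRC. One might therefore hope that a better code would merge the guarantees. This matters, since an attacker who can afford each modification can try both. It leads to our question:
\begin{quote}
\emph{Is there a constant $\epsilon>0$ such that low-entropy watermarks can survive an $\epsilon$ fraction of adversarial edits on top of any constant rate of random noise?}
\end{quote}

There is good reason to expect a positive answer. The adversary does not know which tokens the noise will spare, so almost all of those tokens are unedited. Moreover, adversarial \emph{substitutions} do compose with random ones. An $\epsilon<1/2$ fraction of chosen bit flips, followed by random flips at any rate below $1/2$, leaves an error rate below $1/2$, which the PRC of \cite{cg24} corrects.

\paragraph{Highlights of our results.}
The answer is no, for every $\epsilon$. The obstruction is information-theoretic: the attacked text is asymptotically independent of the original, so neither the key nor unbounded computation helps the detector. The attack needs no key and no queries to the model or the detector. We also determine, up to logarithmic factors, how many edits are needed for a given rate of random substitutions or erasures.

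\subsection{Results}

Our main theorem concerns strings over an alphabet of constant size.

\begin{theorem}[Informal]
For every constant $\epsilon>0$ there is an efficient attack that edits an $\epsilon$ fraction of its input and has the following property. Apply it to a pseudorandom string, and then keep each token independently with probability $\rho\le c\epsilon/\log^4(1/\epsilon)$. The surviving tokens, even together with their positions, are $o(1)$-close to independent of the input.

The same holds for binary strings if each bit is instead flipped with probability $(1-\sqrt\rho)/2$. In that case there is also an attack that works when the noise comes first.
\end{theorem}

If a model emits independent uniform tokens, its undetectably watermarked output is pseudorandom. Such a model meets every constant entropy requirement once its alphabet is a large enough constant. Hence:

\begin{corollary}[Informal]
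For every constant entropy per token and every $\epsilon>0$, there is a constant deletion rate below $1$ such that no undetectable watermark survives an $\epsilon$ fraction of edits followed by random deletions at that rate. No binary PRC survives random substitutions at rate $1/2-\delta$ together with an $\tilde O(\delta^2)$ fraction of edits.
\end{corollary}

The proof uses only one output of the model, so it also covers distortion-free watermarks \cite{kthl24}. It even covers a provider who stores the output and compares against it later, as in retrieval-based detection \cite{kskwi23}. Against such a provider our bound is tight for substitutions and erasures: detection is possible once $\rho\ge C\epsilon\log(1/\epsilon)$ (Theorem~\ref{thm:tight}).

Low entropy is itself a source of noise, since a token without entropy cannot carry its codeword bit. This noise acts before the adversary does, and so our second attack applies to it.

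\begin{corollary}[Informal]
Whichever PRC it is instantiated with, the scheme of \cite{mmp26} cannot tolerate more than an $\tilde O(\delta^2)$ fraction of edits on outputs in which a $\delta$ fraction of the tokens have one bit of entropy.
\end{corollary}

This attack does not know which tokens carry entropy, and it makes far fewer edits than it would take to redraw them. Figure~\ref{fig:results} compares our bounds with known results.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l||l|l||l|}
\hline
\textbf{Result} & \textbf{Adversarial errors} & \textbf{Random errors} & \textbf{Binary PRC}\\
\hline\hline
\cite{cg24} & none & any deletion rate $<1$ & exists (subexp.\ LPN)\\
\cite{cg24} & any substitution rate $<1/2$ & any substitution rate $<1/2$ & exists (subexp.\ LPN)\\
\cite{cggmw25} & $\tilde\Omega(\delta^3)$ edits & substitutions, $1/2-\delta$ & exists (permuted codes)\\
\cite{fgpva25} & none & substitutions, $1/2$ & impossible\\
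\hline\hline
Cor.~\ref{cor:water} & $\tilde O(\delta^2)$ edits & substitutions, $1/2-\delta$ & impossible\\
Cor.~\ref{cor:water} & $\tilde O(\rho)$ edits & deletions, $1-\rho$ & impossible\\
\hline
\end{tabular}
\caption{Combinations of adversarial and random errors. The third row uses the parameters reported in \cite{mmp26}, and holds for adversarial substitutions as well.}
\label{fig:results}
\end{figure}

\paragraph{Scope.}
Our results are asymptotic. The constants are very large, and we do not claim a practical attack. For PRCs, the gap between $\delta^3$ and $\delta^2$ remains open, and for random deletions we do not know whether $\tilde O(\rho)$ is tight. Our attack inserts and deletes tokens. It therefore does not rule out the PRC for adversarial substitutions and random deletions that \cite{mmp26} hypothesize.

\subsection{Technical Overview}

Take a uniformly random binary text $x$ of length $N$, and let $\mu$ be the distribution of the edited text given $x$. After noise, the $\chi^2$-divergence of $\mu$ from uniform is $\sum_{S\ne\emptyset}\rho^{|S|}\hat\mu(S)^2$. We call the expectation of this sum the \emph{leakage}. Without edits it is exponential in $N$, and we need it to tend to zero.

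\paragraph{Hiding positions (warm-up).}
Insert bursts of random tokens, where a burst has length $b$ with probability proportional to $1/b^2$. This spends an equal share of the edit budget at every scale. Two tokens at distance $d$ end up at a distance that is uncertain by about $\epsilon d/\log N$. Summing the resulting collision probabilities over $d$ gives $G\approx\log^2N/\epsilon$, and the leakage is at most $\sum_{t\ge1}(\rho G)^t$.

This bound is useless for constant $\rho$. The failure is real: for example, the sum of the output bits keeps a constant correlation with the sum of the input bits.

\paragraph{Resampling what survives.}
The statistics that survive the bursts depend only coarsely on positions, so few of them have low degree. Before inserting the bursts, we make a small number of substitutions that replace the values of these statistics with fresh ones. We do this in a way that keeps the text \emph{exactly} uniform. By Jensen's inequality, such a step cannot increase any other part of the leakage.

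\paragraph{Iterating over scales.}
One such step works for a bounded length. To go further, treat strings on which the attack already leaks only $\lambda$ as single blocks, and insert bursts of whole blocks among $r$ of them. The new leakage has three parts:
\begin{itemize}
\item Characters that touch several blocks contribute $O((\lambda G)^2)$.
\item Low-degree characters within one block are removed by resampling.
\item High-degree characters within one block are suppressed by decreasing $\rho$ slightly.
\end{itemize}
Resampling needs $r$ to be huge, which is affordable because $G$ grows only like $\log^2r$. The leakage then falls doubly exponentially in the number of levels, while the edit costs and the losses in $\rho$ are summable.

\paragraph{From random to pseudorandom text.}
The detector holds the key, so pseudorandomness cannot be applied to the detector. A code might place all of its codewords among the rare strings on which the attack fails. We exclude this by giving a keyless, efficient test whose acceptance probability on $x$ bounds the statistical distance achieved on $x$. The test rests on writing $\mu$ as an average of distributions whose likelihoods can be computed by dynamic programming.

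\subsection{Comparison with Related Work}

Francati et al.\ \cite{fgpva25} show that $1-1/K$ is the exact limit for independent substitutions over $K$ symbols. Dehmel and Li \cite{dl26} rule out multi-bit public-key binary PRCs against deletion fractions above about $0.21$. Their argument does not apply to zero-bit codes. Zhang et al.\ \cite{zefvab24} remove watermarks using quality and perturbation oracles, with no bound on the number of edits. In our setting the edit rate is an arbitrarily small constant, and each of the two attacks is survivable alone.

The closest work technically is that of Wang, Wang, Yu and Zheng \cite{wwyz27}. They rule out fully black-box constructions of edit-robust PRCs from PRCs for random errors. Building on \cite{bcglzz21}, they use a multiscale edit channel that ignores the text, together with its adjoint. They bound the squared Hilbert--Schmidt norm of its degree-$t$ part by $(O(\log^2N))^t$. Our warm-up bound is of the same form, and we claim no novelty for it. On its own it gives independence only for $\rho=o(1/\log^2N)$. The resampling step and the iteration are what reach constant $\rho$, and our conclusion applies to all constructions.

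\paragraph{Origins of the techniques.}
Paths that are unpredictable at every scale go back to Benjamini, Pemantle and Peres \cite{bpp98}. Arias-Castro et al.\ \cite{achz08} used them for second-moment lower bounds on detection. In their two-dimensional problem, a signal of constant strength remains detectable. Giving up a little of a parameter at each stage of a rapidly converging iteration is familiar from KAM theory. Our first level uses Marton's transportation inequality \cite{mar86}.

\section{Definitions}

Logarithms are to base $2$, and $[r]=\{1,\dots,r\}$. Fix a constant integer $h\ge1$, and let $\Gamma=\{\pm1\}^h$ be an alphabet of $K=2^h$ tokens. We write $U$ for a uniform string over $\Gamma$ whose length is clear from context, and $\TV$ for total variation distance. All error rates are rational constants. Implicit constants may depend on $h$, and running times may also depend on the rates.

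\subsection{Error Channels}

As in \cite{mmp26}, $\ed(x,y)$ counts insertions and deletions, so a substitution costs at most $2$. A randomized map $\mathcal E$ is an \textbf{$\epsilon$-bounded edit channel} if $\ed(x,\mathcal E(x))\le\epsilon|x|$ always holds.

\begin{definition}
The following channels act independently on each token.
\begin{itemize}
\item $\Erase_\rho$ keeps the token with probability $\rho$, and otherwise writes a fixed symbol $\bot\notin\Gamma$.
\item $\Del_\rho$ keeps the token with probability $\rho$, and otherwise deletes it.
\item $\Noise_\delta$ keeps the token with probability $\delta$, and otherwise writes a uniform element of $\Gamma$.
\end{itemize}
\end{definition}

The first and third are random substitution channels in the sense of \cite{mmp26}. For $h=1$, $\Noise_\delta$ flips each bit with probability $(1-\delta)/2$.

\subsection{Watermarking and Pseudorandom Codes}

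A \textbf{secure watermarking scheme} for a generative model consists of a key generator, a keyed sampler and a keyed detector, with two properties. \emph{Soundness} requires that every fixed text is accepted with negligible probability over the key. \emph{Undetectability} requires that efficient adversaries cannot distinguish oracle access to the sampler from oracle access to the model. A (zero-bit) \textbf{PRC} has a keyed encoder and decoder with the same two properties, where the model is replaced by a source of fresh uniform strings. Either object is \emph{robust} to a channel if its outputs are accepted with overwhelming probability after passing through the channel.

The \textbf{uniform model} outputs $N$ independent uniform tokens from $\Gamma$, so every token has empirical entropy $h$. We omit the final end-of-text symbol. Throughout, the length $N$ tends to infinity and is at most polynomial in the security parameter.

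\begin{definition}
A sequence of random strings $X\in\Gamma^N$ is \textbf{pseudorandom} if every probabilistic polynomial-time test, given one sample, distinguishes $X$ from $U$ with advantage $o(1)$.
\end{definition}

\subsection{Scramblers}

A \emph{character} of $\Gamma^L$ is a product of some of the $hL$ signs. Its \emph{degree} is the number of tokens it touches. For a distribution $\mu$ on $\Gamma^L$, let $\hat\mu=(\Ex_\mu\chi)_\chi$, indexed by the \emph{nontrivial} characters. For such vectors and $0<\rho\le1$, put
\[\|v\|_\rho^2=\sum_\chi\rho^{\deg\chi}v_\chi^2 .\]
Norms without a subscript are Euclidean.

\begin{definition}
A \textbf{scrambler} of length $L$ is a triple $(\Pi,\Pi^*,\Cert)$ of randomized algorithms on inputs from $\Gamma^L$ such that:
\begin{enumerate}
\item The pairs $(U,\Pi(U))$ and $(\Pi^*(U),U)$ have the same distribution. We say that $\Pi^*$ \emph{reverses} $\Pi$. In particular, both preserve the uniform distribution.
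\item $\Cert(x)$ outputs a description of a distribution on $\Gamma^L$, called a \emph{certificate}. Its average over the coins of $\Cert$ is the law of $\Pi(x)$.
\end{enumerate}
Its \textbf{cost} is $\Ex\,\ed(U,\Pi(U))/L$. Its \textbf{leakage at $\rho$} is $\Ex\|\hat\mu\|_\rho^2$ for $\mu\leftarrow\Cert(U)$.
\end{definition}

\section{Attack and Results}

We now state our results formally and describe the attack.

\begin{theorem}\label{thm:main}
For every $h$ there are $c,\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$. There are polynomial-time, length-preserving, $\epsilon$-bounded edit channels $\A$ and $\A^*$ such that, whenever
\[\rho,\ \delta^2\ \le\ c\,\epsilon/\log^4(1/\epsilon),\]
every pseudorandom $X$ and every $\C\in\{\Erase_\rho,\Del_\rho,\Noise_\delta\}$ satisfy
\[\Ex_{x\leftarrow X}\,\TV\big(\C(\A(x)),\,\C(U)\big)=o(1)
\qquad\text{and}\qquad
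\Ex_{x\leftarrow X}\,\TV\big(\A^*(\Noise_\delta(x)),\,U\big)=o(1).\]
\end{theorem}

\begin{corollary}\label{cor:water}
Take any secure watermarking scheme for the uniform model, or any PRC over $\Gamma$. After any of the four composed channels of Theorem~\ref{thm:main}, its output is accepted with probability $o(1)$. This holds even if the detector is computationally unbounded.
\end{corollary}

For the next statement, the \textbf{template model} takes a prompt $w\in\{+1,-1,*\}^N$, copies its signs, and replaces each $*$ by a fair sign. The starred positions are exactly those with empirical entropy $1$.

\begin{corollary}\label{cor:mmp}
For every small enough $\delta>0$ there is $\epsilon=O(\delta^2\log^4(1/\delta))$ with the following property. Instantiate the scheme of \cite{mmp26} for the template model with any binary PRC. Then there are prompts with at least $\delta N$ stars for which the output, after the $\epsilon$-bounded edit channel $\A^*$, is accepted with probability $o(1)$.
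\end{corollary}

For erasures and substitutions, the relation between the rates in Theorem~\ref{thm:main} is optimal up to a factor $O(\log^3(1/\epsilon))$.

\begin{theorem}\label{thm:tight}
Let $h=1$. There is a constant $C$ such that, if $\epsilon\le1/4$ and $\rho,\delta^2\ge C\epsilon\log(1/\epsilon)$, then some test on pairs $(x,y)$ has the following properties.
\begin{enumerate}
\item Every fixed $y$ is accepted with probability $2^{-\Omega(N)}$ over uniform $x$.
\item For every $x$ and every $\epsilon$-bounded edit channel $\mathcal E$, each of $\Erase_\rho(\mathcal E(x))$, $\Noise_\delta(\mathcal E(x))$ and $\mathcal E(\Noise_\delta(x))$ is accepted with probability $1-2^{-\Omega(N)}$.
\end{enumerate}
\end{theorem}

The attack is built from two procedures, $\Spread$ (Figure~\ref{fig:spread}) and $\Resample$ (Figure~\ref{fig:resample}). Figure~\ref{fig:step} combines them to turn a scrambler into a longer one that leaks less. For $\tau\in(0,1]$, the \textbf{$\tau$-bins} of $[r]$ are the nonempty sets
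\[\{d\in[r]:(1+\tau)^t\le d<(1+\tau)^{t+1}\},\qquad t=0,1,\dots\]
For $r\ge4$ there are at most $2\log r/\tau$ of them.

\protocol{Inserting bursts of random blocks.}{fig:spread}{
\textbf{Procedure $\Spread$}, with parameters $r\ge4$ and $\beta\in(0,1/2]$.\\
\textbf{Input:} Blocks $u_1,\dots,u_r\in\Gamma^L$.
\begin{enumerate}
\item Let $\gamma=\beta/\lceil\log r\rceil$. Draw independent $B_1,\dots,B_r$, where $\Pr[B_j=i]=\frac{\gamma}{i(i+1)}$ for $i\in[r]$ and $B_j=0$ otherwise. Let $p(j)=j+B_1+\dots+B_j$.
\item Output $r$ blocks $y_1,\dots,y_r$, whose positions we call \emph{slots}. Set $y_{p(j)}=u_j$ whenever $p(j)\le r$, and fill the other slots with fresh uniform blocks.
\end{enumerate}
\textbf{Procedure $\Spread^*$.} On input $y_1,\dots,y_r$, draw $p$ in the same way. Output $u_j=y_{p(j)}$ if $p(j)\le r$, and a fresh uniform $u_j$ otherwise.
}

\protocol{Resampling the low-degree statistics of a group of blocks.}{fig:resample}{
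\textbf{Procedure $\Resample$}, given a scrambler of length $L$ and a set $\mathcal S$ of $D$ nontrivial characters of $\Gamma^L$.\\
\textbf{Input:} Blocks $u_1,\dots,u_g\in\Gamma^L$.

\smallskip
Repeat the following round $T=\lceil g^{1/6}\rceil$ times, and output the resulting blocks.
\begin{enumerate}
\item Draw $\chi\in\mathcal S$ uniformly. Give block $j$ the label $\ell_j=\chi(\Pi(u_j))$, using fresh coins.
\item Draw $n'\sim\mathrm{Bin}(g,1/2)$. Change as few labels as possible so that exactly $n'$ of them are $+1$, choosing uniformly among the ways to do so.
\item Replace each block whose label changed. To do so, draw uniform blocks $u$ until a fresh run of $\chi(\Pi(u))$ gives the new label.
\end{enumerate}
}

\protocol{One level of the attack.}{fig:step}{
\textbf{Input:} A scrambler $(\Pi,\Pi^*,\Cert)$ of length $L$, and an integer $b$.\\
\textbf{Output:} A scrambler $(\Pi',\Pi'^*,\Cert')$ of length $rL$, whose inputs are read as $r$ blocks.\\
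\textbf{Parameters:} $\beta=2^{-b}$, $\ s=6b^2$, $\ \tau=\beta^5$, $\ g_0=(KL)^{12s}\beta^{-108}$, $\ r=g_0^2$. Let $\mathcal S$ be the set of nontrivial characters of $\Gamma^L$ of degree at most $s$, so that $D\le(KL)^s$.
\begin{itemize}
\item $\Refresh$ treats each $\tau$-bin $R$ of $[r]$ independently. If $|R|\ge g_0$, it applies $\Resample$ to the blocks indexed by $R$. Otherwise it replaces them with uniform blocks.
\item $\Pi'$ applies $\Refresh$, then $\Pi$ to each block, then $\Spread$.
\item $\Pi'^*$ applies $\Spread^*$, then $\Pi^*$ to each block, then $\Refresh$.
\item $\Cert'(x)$ is the uniform mixture of $\beta^{-6}$ independently generated components. For each, draw $(\tilde u_1,\dots,\tilde u_r)\leftarrow\Refresh(x)$ and $\mu_j\leftarrow\Cert(\tilde u_j)$. The component is $\Spread(\mu_1,\dots,\mu_r)$, the output law of $\Spread$ on independent blocks with laws $\mu_j$.
\end{itemize}
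}

\section{Proof}

We first analyze the two procedures. We then construct scramblers whose leakage tends to zero, and finally pass to pseudorandom inputs.

\subsection{Hiding Positions}

For every fixed $p$, $\Spread$ maps uniform inputs to uniform outputs, and $\Spread^*$ reverses it. Also $\Ex B_j\le\gamma\ln(r+1)\le\beta$. At most $\sum_jB_j$ blocks are dropped, and equally many are inserted. So $\Spread$ makes at most $2\beta rL$ edits in expectation.

Let $a_d\in\ell_2(\mathbb N)$ be the probability vector of $p(d)$. For $d$ in a $\tau$-bin $R$, let $\tilde a_d=a_{\min R}$.

\begin{claim}\label{clm:path}
There is an absolute constant $C_0$ such that $G=C_0\log^2r/\beta$ satisfies
\[\sum_{d\le r}\|a_d\|^2\le G,\qquad \sum_{d\le r}\|\tilde a_d\|^2\le G,\qquad \sum_{d\le r}\|a_d-\tilde a_d\|^2\le\tau^2G^3 .\]
\end{claim}

\begin{proof}
Let $\varphi(\theta)=\Ex\, e^{\mathrm i\theta(1+B_1)}$. We have $\Pr[B_j=0]\ge1/2$, and $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$. Hence, for $\pi/r\le|\theta|\le\pi$,
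\[1-|\varphi(\theta)|^2=\Ex\big[1-\cos(\theta(B_1-B_2))\big]\ \ge\sum_{1\le i\le\pi/|\theta|}\frac{\gamma}{i(i+1)}\cdot\frac{2i^2\theta^2}{\pi^2}\ \ge\ \frac{\gamma|\theta|}{2\pi}.\]
In this range $|\varphi|^{2d}\le e^{-\gamma d|\theta|/2\pi}$. For all $\theta$ we have $|1-\varphi(\theta)|\le2|\theta|$. By Parseval's identity, for $d\le r$,
\begin{align*}
\|a_d\|^2&=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi|^{2d}\le\frac1r+\frac2{\gamma d}\le\frac3{\gamma d},\\
\|a_{d+1}-a_d\|^2&=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi|^{2d}\,|1-\varphi|^2=O\big(r^{-3}+(\gamma d)^{-3}\big)=O\big((\gamma d)^{-3}\big).
\end{align*}
If $d_0$ is the least element of the bin of $d$, then $d-d_0\le\tau d_0$ and $d\le2d_0$. Thus $\|\tilde a_d\|^2\le6/(\gamma d)$, and the triangle inequality gives $\|a_d-\tilde a_d\|^2=O(\tau^2/(\gamma^3d))$. Summing over $d$ proves all three bounds.
\end{proof}

Let $\mu=\Spread(\mu_1,\dots,\mu_r)$. Write $\hat\mu=\sum_{t\ge1}V_t$, where $V_t$ is supported on the characters that touch exactly $t$ slots. Given $p$, a character has mean zero if it touches a freshly filled slot. So the part of $V_t$ on the slots $I=(i_1<\dots<i_t)$ is
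\begin{equation}\label{eq:V}
V_t[I]=\sum_{J=(j_1<\dots<j_t)}W_t(I,J)\;\hat\mu_{j_1}\otimes\dots\otimes\hat\mu_{j_t},
\qquad W_t(I,J)=\prod_{l=1}^ta_{j_l-j_{l-1}}(i_l-i_{l-1}),
\end{equation}
where $i_0=j_0=0$. Define $\tilde W_t$ and $\tilde V_t$ by the same formulas with $\tilde a$ in place of $a$.

\begin{claim}\label{clm:spread}
Suppose that $\mu_1,\dots,\mu_r$ are independent random distributions with $\Ex\hat\mu_j=0$ and $\Ex\|\hat\mu_j\|_\rho^2\le\lambda$. Then
\[\Ex\|V_t\|_\rho^2\le(\lambda G)^t,\qquad \Ex\|\tilde V_t\|_\rho^2\le(\lambda G)^t,\qquad \Ex\|V_t-\tilde V_t\|_\rho^2\le t^2\tau^2G^2(\lambda G)^t .\]
\end{claim}

\begin{proof}
Degrees add across slots, so $\|\cdot\|_\rho$ is multiplicative on tensor products. If $J\ne J'$ have the same size, some index lies in $J$ but not in $J'$. The two corresponding tensors in \eqref{eq:V} therefore have expected inner product zero. It follows that the three expectations are at most $\lambda^t$ times the squared Frobenius norms of $W_t$, $\tilde W_t$ and $W_t-\tilde W_t$.

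Let $A$ and $\tilde A$ be the matrices with columns $a_d$ and $\tilde a_d$ for $d\in[r]$. Index $I$ and $J$ by their successive gaps. Then $W_t$ and $\tilde W_t$ are corresponding submatrices of $A^{\otimes t}$ and $\tilde A^{\otimes t}$. Claim~\ref{clm:path} gives the first two bounds. Replacing one factor at a time gives $\|A^{\otimes t}-\tilde A^{\otimes t}\|_F\le t\,G^{(t-1)/2}\,\tau G^{3/2}$, which proves the third.
\end{proof}

\subsection{Resampling}

In the setting of Figure~\ref{fig:resample}, define
\[\phi(u)=\big(\Ex\,\chi(\Pi(u))\big)_{\chi\in\mathcal S}\in[-1,1]^D,\qquad M(u_1,\dots,u_g)=\sum_j\phi(u_j).\]
Since $\Pi$ preserves the uniform distribution, $\Ex\phi(U)=0$.

\begin{claim}\label{clm:resample}
Let $\mathbf u$ consist of $g$ uniform blocks, and let $\mathbf u'=\Resample(\mathbf u)$. Then $(\mathbf u,\mathbf u')$ and $(\mathbf u',\mathbf u)$ have the same distribution. At most $2g^{2/3}$ blocks are replaced in expectation, and
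\[\Ex\big\|\Ex[M(\mathbf u')\mid\mathbf u]\big\|^2\le17D^2g^{5/6}.\]
\end{claim}

\begin{proof}
Consider one round on uniform input, and fix $\chi$. The old labels $\ell_j$ are independent fair signs. Let $n$ of them be $+1$, and write $\ell'_j$ for the new labels. The sets of positive labels before and after the round form a uniformly random nested pair, with independent binomial sizes $n$ and $n'$.

Condition on both label vectors. Different positions are then independent, and each old or new block has the law of a uniform block conditioned on its label. At each position, the old and new blocks are equal if the label is unchanged, and independent otherwise. This description is symmetric in old and new. So one round is reversible with respect to the uniform distribution, and hence so are $T$ rounds. Since $\Ex|n-n'|\le\sqrt g$, at most $T\sqrt g\le2g^{2/3}$ blocks are replaced in expectation.

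Let $\Sigma=\Ex[\phi(U)\phi(U)^\top]$, so that $0\preceq\Sigma\preceq DI$. Let $e_\chi$ be the coordinate vector of $\chi$. For a uniform block with label $\ell$,
\[\Ex[\phi\mid\ell=\pm1]=\Ex[(1\pm\ell)\phi]=\pm\Sigma e_\chi .\]
One round therefore changes $M$ by
\[\Big(\sum_j\ell'_j-\sum_j\ell_j\Big)\Sigma e_\chi+\xi .\]
Given $\chi$ and the labels, $\xi$ is a sum of $2|n-n'|$ independent centered vectors, each of second moment at most $D$. Hence $\Ex\|\xi\|^2\le2D\sqrt g$.

Given $\mathbf u$ and $\chi$, the sum $\sum_j\ell'_j$ has mean $0$, and $\sum_j\ell_j$ has mean $M(\mathbf u)_\chi$. Let $P$ be the Markov operator of one round, and let $Q=I-\Sigma/D$. Averaging over $\chi$ gives
\[PM=QM+\zeta,\qquad\text{where }\zeta=\Ex[\xi\mid\mathbf u].\]
By induction, $P^TM=Q^TM+\sum_{t<T}Q^{T-1-t}P^t\zeta$. Both $P$ and $Q$ are contractions in $L^2$. Every eigenvalue $\sigma$ of $\Sigma$ satisfies $\sigma(1-\sigma/D)^{2T}\le D/(2T)$, so
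\[\Ex\|Q^TM\|^2=g\operatorname{tr}(\Sigma Q^{2T})\le gD^2/(2T).\]
We conclude that $\Ex\|P^TM\|^2\le gD^2/T+4DT^2\sqrt g\le17D^2g^{5/6}$.
\end{proof}

\subsection{Scramblers with Vanishing Leakage}

In this subsection, $b$ is an integer larger than a constant that depends only on $h$, and $\beta=2^{-b}$.

\subsubsection{The First Level}

The first level determines the relation between the edit rate and the noise rate. Its length is a constant, so we may use a non-constructive coupling. We use Marton's inequality \cite{mar86}: every distribution $\nu$ on $\Gamma^r$ can be coupled with $U$ so that the expected Hamming distance is at most $\sqrt{r\,\mathrm{KL}(\nu\|U)/2}$, where the divergence is in nats.

\begin{claim}\label{clm:base}
There is a scrambler of length $2^{200b^2}$, with rational transition probabilities, whose cost is at most $4\beta$ and whose leakage is at most $\beta^{12}$ at some $\rho_0=\Omega(\beta/b^4)$.
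\end{claim}

\begin{proof}
Use $\Spread$ with blocks of one token and $r=2^{200b^2}$. Then $G=O(b^4/\beta)\le\beta^{-2}$. Put $\tau=\beta^9$, $m=13b$ and $\rho_0=1/(2KG)$.

For $x\in\Gamma^r$, let $\mu_j$ be the point mass at $x_j$. Let $V(x)=\sum_tV_t$ and $\Psi(x)=\sum_{t\le m}\tilde V_t$. For uniform $x$, we have $\Ex\Psi=0$, and Claim~\ref{clm:spread} applies with $\lambda=(K-1)\rho_0\le1/(2G)$. The terms for different $t$ have disjoint supports, so
\begin{equation}\label{eq:base}
\Ex\|V-\Psi\|_{\rho_0}^2\le\sum_{t>m}2^{-t}+\tau^2G^2\sum_{t\ge1}t^22^{-t}\le\beta^{13}+6\beta^{14}\le\beta^{12}.
\end{equation}

The coefficient $\tilde W_t(I,J)$ depends on $J$ only through the bins of its gaps. So $\Psi(x)$ is determined by the list $Z(x)$ of the integers
\[\sum_{J:\ j_l-j_{l-1}\in R_l\text{ for all }l}\ \ \prod_{l=1}^t\chi_l(x_{j_l}),\]
taken over all $t\le m$, bins $R_1,\dots,R_t$, and nontrivial characters $\chi_1,\dots,\chi_t$ of $\Gamma$. The list has at most $m(2K\log r/\tau)^m\le m\beta^{-10m}=m2^{130b^2}$ entries, each of absolute value at most $r^m$. The entropy of $Z(U)$ is thus at most $2^{131b^2}\le\beta^2r$.

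Draw $z$ from the law of $Z(U)$. Then draw $(x,\tilde x)$ from Marton's coupling of the uniform distribution with the uniform distribution on $\{Z=z\}$. The string $\tilde x$ is uniform. The string $x$ is uniform given $z$, so it is independent of $Z(\tilde x)$. The divergence in Marton's inequality is $\ln(1/\Pr[Z(U)=z])$. By concavity of the square root, the expected Hamming distance is therefore at most $\beta r$. These properties are rational linear constraints on the joint law of $(x,\tilde x)$, so we may take that law to be rational.

Let $\Pi$ sample $\tilde x$ given $x$ and then apply $\Spread$. Let $\Pi^*$ apply $\Spread^*$ and then sample $x$ given $\tilde x$. Let $\Cert(x)$ be the law of $\Pi(x)$, written as a table. The cost is at most $2\beta+2\beta$. Since $\Psi(\tilde x)$ is centered and independent of $x$, the Fourier vector of $\Cert(x)$ is
\[\Ex[V(\tilde x)\mid x]=\Ex[V(\tilde x)-\Psi(\tilde x)\mid x].\]
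Jensen's inequality and \eqref{eq:base} now bound the leakage.
\end{proof}

\subsubsection{The Inductive Step}

\begin{claim}\label{clm:step}
Let $b'=\lceil5b/4\rceil$ and $\beta'=2^{-b'}$. Suppose that a scrambler has length $L$ with $\log L\le\beta^{-1/4}$, cost $\kappa$, and leakage at most $\beta^{12}$ at $\rho$. Then Figure~\ref{fig:step} produces a scrambler with
\begin{enumerate}
\item length $L'$ satisfying $\log L'\le\beta^{-5/16}\le\beta'^{-1/4}$,
\item cost at most $\kappa+6\beta$, and
\item leakage at most $\beta'^{12}$ at $\rho'=(1-1/b)\rho$.
\end{enumerate}
\end{claim}

\begin{proof}
By Claim~\ref{clm:resample}, $\Refresh$ preserves the uniform distribution and reverses itself. Hence $\Pi'^*$ reverses $\Pi'$. The law $\Spread(\mu_1,\dots,\mu_r)$ is multilinear in the $\mu_j$, so $\Cert'(x)$ averages to the law of $\Pi'(x)$. The output is thus a scrambler.

\emph{Length.} We have $\log r=24s\log(KL)+216b=O(b^2\beta^{-1/4})$. This gives the first item, and also $G\le\beta^{-2}$.

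\emph{Cost.} The bins of size below $g_0$ contain at most $2g_0\log r/\tau\le\beta r$ blocks in total. In a bin of size $g\ge g_0$, at most $2g^{2/3}\le\beta g$ blocks are replaced in expectation. So $\Refresh$ costs at most $4\beta$. Its output is uniform, so the runs of $\Pi$ cost $\kappa$. Finally, $\Spread$ costs at most $2\beta$.

\emph{Leakage.} Let $x$ be uniform, and let $\mu=\Spread(\mu_1,\dots,\mu_r)$ be one component of $\Cert'(x)$. The blocks $\tilde u_j$ are independent and uniform. So Claim~\ref{clm:spread} applies at $\rho$ with $\lambda=\beta^{12}$ and $\lambda G\le\beta^{10}$. In particular, $\Ex\|\hat\mu\|_{\rho'}^2\le2\beta^{10}$. Given $x$, the $\beta^{-6}$ components are independent and identically distributed. The new leakage is therefore at most
\begin{equation}\label{eq:mix}
\Ex\big\|\Ex[\hat\mu\mid x]\big\|_{\rho'}^2+2\beta^{16}.
\end{equation}
Split $\tilde V_1$ into its parts of degree above $s$ and at most $s$, and write
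\[\hat\mu=\sum_{t\ge2}V_t\ +\ (V_1-\tilde V_1)\ +\ \tilde V_1^{>s}\ +\ \tilde V_1^{\le s}.\]
By Claim~\ref{clm:spread}, the expected squared $\rho'$-norms of the first three terms are at most
\[2\beta^{20},\qquad \tau^2G^2\beta^{10}\le\beta^{16},\qquad (\rho'/\rho)^s\beta^{10}\le e^{-6b}\beta^{10}\le\beta^{16}.\]
By Jensen's inequality, the same bounds hold for their conditional expectations given $x$.

For the last term, note that $\hat\mu_j$ restricted to $\mathcal S$ averages to $\phi(\tilde u_j)$ over the coins of $\Cert$. So the part of $\Ex[\tilde V_1^{\le s}\mid x]$ in slot $i$ is
\[\sum_{\text{bins }R}a_{\min R}(i)\,M_R,\qquad\text{where } M_R=\Ex\Big[\sum_{j\in R}\phi(\tilde u_j)\ \Big|\ x\Big].\]
The vectors $M_R$ are centered, and they are independent because they depend on disjoint parts of $x$. If $|R|<g_0$, then $M_R=0$. Claims~\ref{clm:path} and~\ref{clm:resample} give
\[\Ex\big\|\Ex[\tilde V_1^{\le s}\mid x]\big\|_{\rho'}^2\le\sum_{|R|\ge g_0}\|a_{\min R}\|^2\cdot17D^2|R|^{5/6}\le17D^2g_0^{-1/6}G\le17\beta^{16}.\]
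Hence \eqref{eq:mix} is at most $4(2+1+1+17)\beta^{16}+2\beta^{16}=86\beta^{16}$. For large $b$, this is at most $2^{-12}\beta^{15}\le\beta'^{12}$.
\end{proof}

\subsubsection{Arbitrary Lengths and Efficiency}

\begin{claim}\label{clm:all}
For every small enough $\epsilon$ there is $\rho_*=\Omega(\epsilon/\log^4(1/\epsilon))$ and, for every large $N$, a scrambler of length $N$ such that:
\begin{enumerate}
\item Its leakage at $\rho_*$ is $o(1)$, and $\Pr[\ed(U,\Pi(U))>\epsilon N]=o(1)$.
\item $\Pi$, $\Pi^*$ and $\Cert$ run in expected time $\mathrm{poly}(N)$ on every input.
\item Given a certificate $\mu$ and tables of functions $f_i:\Gamma\to\mathbb Q$, one can compute $\Ex_{w\leftarrow\mu}\prod_if_i(w_i)$ in polynomial time.
\end{enumerate}
\end{claim}

\begin{proof}
Let $b_0=\lceil\log(32/\epsilon)\rceil$, $b_{k+1}=\lceil5b_k/4\rceil$ and $\beta_k=2^{-b_k}$. Start from Claim~\ref{clm:base} with $b=b_0$, noting that $200b_0^2\le\beta_0^{-1/4}$, and apply Claim~\ref{clm:step} repeatedly. The scrambler at level $k$ has some length $L_k$, and its cost is at most $4\beta_0+6\sum_j\beta_j\le16\beta_0\le\epsilon/2$. Since $\prod_j(1-1/b_j)\ge1-5/b_0\ge1/2$, its leakage at $\rho_*=\rho_0/2$ is at most $\beta_k^{12}$.

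Given $N$, take the largest $k$ with $L_k\le\sqrt N$, and let $r=\lfloor N/L_k\rfloor$. Then $k\to\infty$ as $N\to\infty$. Define $\Pi$ as follows. Apply the level-$k$ scrambler to each of the first $r$ blocks of length $L_k$, and then apply $\Spread$ with parameters $r$ and $\beta_k$. Replace the fewer than $L_k$ leftover tokens with uniform ones. Let $\Pi^*$ reverse these steps. The certificate is $\Spread$ of the $r$ level-$k$ certificates, followed by uniform leftover tokens.

We have $\log r\le2\log L_{k+1}\le2\beta_k^{-5/16}$, so again $G\le\beta_k^{-2}$. By Claim~\ref{clm:spread}, the leakage is at most $2\beta_k^{10}=o(1)$. On uniform input, the edit distances within the $r$ blocks are independent, lie in $[0,2L_k]$, and have mean at most $\epsilon L_k/2$. Their sum exceeds $3\epsilon N/4$ with probability $o(1)$, by Chebyshev's inequality. The other edits have expectation at most $2\beta_kN+2\sqrt N=o(N)$, so Markov's inequality completes the first item.

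For the second item, let $r_j=L_{j+1}/L_j$. It exceeds $L_j$, $D$, $T$ and $\beta_j^{-6}$ at that level. Each trial of the rejection sampling in $\Resample$ succeeds with probability exactly $1/2$, whatever the input. So an algorithm at level $j+1$ makes $r_j^{O(1)}$ calls to level $j$ and does $r_j^{O(1)}$ other work, in expectation. Level $0$ consists of fixed finite tables. Multiplying over the levels gives expected time $O(L_k^{O(1)})$ at level $k$, and hence $\mathrm{poly}(N)$ overall.

For the third item, we evaluate the certificate recursively. A mixture is evaluated by averaging. For $\Spread(\mu_1,\dots,\mu_r)$, let $F_i$ be the product of the functions in slot $i$. Compute the $r^2$ numbers $\Ex_{\mu_j}F_i$ recursively, and the numbers $\Ex F_i(U)$ directly. Since $p$ has independent increments, dynamic programming over the pairs $(j,p(j))$ then gives the desired expectation. Each level multiplies the number of operations and the bit length of the rationals by $r_j^{O(1)}$, so both remain polynomial.
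\end{proof}

\subsection{From Random to Pseudorandom Text}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the scrambler of Claim~\ref{clm:all}, and choose $c$ so that $\rho,\delta^2\le\rho_*$. The channel $\Del_\rho$ is $\Erase_\rho$ followed by removal of the symbols $\bot$. So it suffices to treat $\C\in\{\Erase_\rho,\Noise_\delta\}$.

For a distribution $\mu$, the density of $\C(\mu)$ with respect to $\C(U)$ is
\[F_\mu(y)=\Ex_{w\leftarrow\mu}\prod_{i=1}^Nf(w_i,y_i).\]
For erasures, $f(u,\bot)=1$ and $f(u,v)=K\mathbf 1_{u=v}$. For substitutions, $f(u,v)=1-\delta+\delta K\mathbf 1_{u=v}$. Expanding in characters shows that $\Ex_{y\leftarrow\C(U)}(F_\mu(y)-1)^2$ equals $\|\hat\mu\|_\rho^2$ in the first case and $\|\hat\mu\|_{\delta^2}^2$ in the second.

\emph{Edits first.} Define
\[t(x)=\Ex_{\mu\leftarrow\Cert(x),\ y\leftarrow\C(U)}\big(1-F_\mu(y)\big)_+ .\]
The density of $\C(\Pi(x))$ is the average of $F_\mu$ over $\mu\leftarrow\Cert(x)$. By convexity, $\TV(\C(\Pi(x)),\C(U))\le t(x)$. By Cauchy--Schwarz, $\Ex\,t(U)$ is at most the square root of the leakage, which is $o(1)$.

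Now consider the test that, on input $x$, samples $\mu$ and $y$, computes $F_\mu(y)$, and accepts with probability $(1-F_\mu(y))_+\in[0,1]$. It accepts with probability $t(x)$, and by Claim~\ref{clm:all} it runs in expected polynomial time. Stopping it after $N$ times that time bound changes its acceptance probability by at most $1/N$. Since $X$ is pseudorandom, $\Ex\,t(X)=o(1)$.

\emph{Noise first.} Let $\C=\Noise_\delta$, whose transition matrix is symmetric. Since $\Pi^*$ reverses $\Pi$, we have $\Pr[\Pi^*(w)=y]=\Pr[\Pi(y)=w]$. Therefore
\[K^N\Pr[\Pi^*(\C(x))=y]=\sum_w\Pr[\Pi(y)=w]\cdot K^N\Pr[\C(w)=x]=\Ex_{\mu\leftarrow\Cert(y)}F_\mu(x).\]
By convexity,
\[\TV\big(\Pi^*(\C(x)),U\big)\le t^*(x):=\Ex_{y\leftarrow U,\ \mu\leftarrow\Cert(y)}\big(1-F_\mu(x)\big)_+ .\]
We have $\Ex\,t^*(U)=\Ex\,t(U)=o(1)$, and $t^*(x)$ is also the acceptance probability of an efficient test. Hence $\Ex\,t^*(X)=o(1)$.

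\emph{Enforcing the budget.} Let $\A$ run $\Pi$ for at most $N$ times its expected time bound. If the run does not finish, or its output is more than $\epsilon N$ edits away, $\A$ returns its input unchanged. Define $\A^*$ from $\Pi^*$ in the same way. Both are polynomial-time $\epsilon$-bounded edit channels.

On uniform input, each uses this fallback with probability $o(1)$, by Claim~\ref{clm:all} and because $\Pi^*$ reverses $\Pi$. Whether the fallback is used can be observed efficiently. So it also has probability $o(1)$ on the pseudorandom inputs $X$ and $\Noise_\delta(X)$. Replacing $\Pi,\Pi^*$ by $\A,\A^*$ thus changes the expected distances by $o(1)$.
\end{proof}

\subsection{Consequences for Watermarking}

\begin{proof}[Proof of Corollary~\ref{cor:water}]
Let $X$ be one watermarked output, or one codeword. It is pseudorandom, and the attacked text depends on the key only through $X$. By Theorem~\ref{thm:main}, we may replace the attacked text by a string that is independent of the key and of $X$. This changes their joint law by $o(1)$ in total variation. By soundness, the independent string is accepted with negligible probability.
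\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mmp}]
The scheme of \cite{mmp26} assigns to position $i$ a PRC codeword bit $c_i$ and a hash function $H$ from tokens to bits. The function $H$ is random, is part of the key, and is shared by all positions of one codeword. The sampler draws two tokens from the model. If their hashes differ, it outputs the one that hashes to $c_i$, and otherwise it outputs one of them at random. The scheme is sound for every PRC \cite{mmp26}.

Draw the entries of the prompt independently: $w_i=*$ with probability $2\delta$, and otherwise $w_i$ is a fair sign. Define a string $z$ as follows.
\begin{itemize}
\item If $H(+1)\ne H(-1)$, let $z_i$ be the sign that hashes to $c_i$. At a star, the sampler outputs $z_i$ with probability $3/4$. Over the choice of $w_i$, it therefore outputs $z_i$ with probability $(1+\delta)/2$.
\item Otherwise the output token is a fair sign. Let $z_i$ be a fresh fair sign, so that $\Noise_\delta(z_i)$ is one as well.
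\end{itemize}
Given the key and the codewords, the positions are independent. So the key and the text have the same joint law as the key and $\Noise_\delta(z)$.

The string $z$ is computed efficiently from the codewords and independent coins, and it is uniform if the codewords are. It is thus pseudorandom. Choose $\epsilon=O(\delta^2\log^4(1/\delta))$ so that Theorem~\ref{thm:main} applies with $h=1$. As in the previous proof, $\A^*(\Noise_\delta(z))$ is accepted with probability $o(1)$. This is an average over prompts, and with probability $1-o(1)$ the prompt has at least $\delta N$ stars. The corollary follows.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The test rejects if $|y|>(1+\epsilon)N$. Otherwise, an \emph{alignment} matches $n_0=\lceil(1-\epsilon)N\rceil$ positions of $x$, in order, to $n_0$ positions of $y$. There are $2^{O(\epsilon\log(1/\epsilon)N)}$ alignments. Read $\bot$ as $0$. The test accepts if some alignment satisfies one of two conditions:
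\begin{enumerate}
\item[(a)] The sum of $x_iy_j$ over the matched pairs is at least $\delta N/4$.
\item[(b)] At least $\rho N/2$ matched symbols of $y$ are unerased, and all of these agree with $x$.
\end{enumerate}
Fix $y$ and an alignment, and let $x$ be uniform. Then (a) has probability at most $e^{-\delta^2N/32}$ by Hoeffding's inequality, and (b) has probability at most $2^{-\rho N/2}$. For large $C$, a union bound proves the first item.

If the edits come first, they preserve a common subsequence of length $n_0\ge3N/4$ that is fixed before the noise acts. By Hoeffding's inequality, the corresponding alignment satisfies (a) after $\Noise_\delta$, and (b) after $\Erase_\rho$, except with probability $2^{-\Omega(N)}$.

If the noise comes first, then $\langle x,\Noise_\delta(x)\rangle\ge\delta N/2$ except with probability $2^{-\Omega(N)}$. Restricting this sum to $n_0$ positions that the edits preserve loses at most $\epsilon N\le\delta N/4$. So (a) holds.
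\end{proof}

\end{document}
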